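\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Condorcet Winner Probabilities --\\ How Many Voters the Normal Approximation Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Condorcet winner beats every rival in a head-to-head majority vote. When $n$ voters independently draw rankings of $m$ candidates from a common distribution, the probability that such a winner exists is classically approximated by a sum of $m$ normal orthant probabilities. We prove that the error is $O((m\log m+\log^{16}n)/\sqrt n)$, uniformly over all distributions, for odd and even $n$ and for strong and weak winners. For all large $m$ and $n$ we construct a distribution whose error is at least a constant times $\min\{1,m\log m/\sqrt n\}$. This determines the worst-case error up to a constant factor when $m,n$ are large and $n\le\exp(m^{1/16})$. It also shows that, as $m,n\to\infty$, the approximation is uniformly valid if and only if $n/(m\log m)^2\to\infty$. The upper bound uses a recent central limit theorem of Chernozhukov, Chetverikov, Kato and Koike, which we sharpen for orthants of small probability.
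\end{abstract}

\section{Introduction}

Many election rules are built from pairwise contests. Each voter submits a ranking, and one candidate beats another if most voters rank the first above the second. A candidate who wins every contest is a Condorcet winner. There need not be one: if three voters submit the rankings $123$, $231$ and $312$, each candidate loses a contest by two votes to one.

To measure how often a winner exists, one lets $n$ voters choose their rankings of $m$ candidates independently from a distribution called the culture. Niemi and Weisberg \cite{NW} and Garman and Kamien \cite{GK} connected this problem with the multivariate normal distribution. Krishnamoorthy and Raghavachari \cite{KR} proved, for every fixed $m$ and every fixed culture, that the probability of a winner converges to a sum of $m$ normal orthant probabilities. Their theorem gives no rate. Caizergues et al.\ \cite{Cai} obtained rates and expansions for fixed $m$ and a fixed culture of full support. For the impartial culture, where all rankings are equally likely, Pittel \cite{Pit} obtained the error $O(m^2/\sqrt n)$ when $n\gg m^4$. Other questions raised in \cite{KR} have been taken further by Sauermann \cite{Sau}, who treats many candidates and minimizing cultures, and by Kim and Shin \cite{KS}, who prove Kelly's monotonicity conjectures for odd $n$.

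For an arbitrary culture the correlation matrices involved can be singular. Central limit theorems of rate $n^{-1/2}$, up to logarithms, have recently been proved in this generality \cite{CCKK,LM,Opt}, following \cite{FKLZ,GZ}. Applying the sharp bound of \cite{CCKK} to each candidate gives the error $O(m\log^{3/2}m/\sqrt n)$. For a single orthant, the power $3/2$ in that bound cannot be lowered.

This paper determines how many voters are needed when the culture is arbitrary and the number of candidates grows. The answer is $n\gg m^2\log^2m$. The gain comes from the fact that the candidates' winning events are disjoint, so that most of them have small probability. We show that an orthant of small probability costs only one logarithm. Section 2 states the results and reduces the upper bound to this estimate, which is proved in Sections 3 and 4. Section 5 gives the matching lower bound, and shows that the limit formula of \cite{KR} can have an error of order at least $m/\sqrt n$ even for dual cultures.

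\section{Condorcet Winner: Formulation and Error Bounds for a General Culture}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Inequalities between vectors are coordinatewise, $\one=(1,\dots,1)$, and $\phi,\Phi$ are the standard normal density and distribution function.

Let $X(i,j,v)=1$ if voter $v$ prefers $i$ to $j$, and $-1$ otherwise. Put
\[
\lambda_{ij}=\E X(i,j,v),\qquad S_{ij}=\sum_{v=1}^nX(i,j,v).
\]
Let $(G_{ij})$ be a normal array with the same means and covariances as $(S_{ij})$, and define
\[
P_i=\Prob(S_{ij}>0\ \forall j\ne i),\quad
P_i^w=\Prob(S_{ij}\ge0\ \forall j\ne i),\quad
\Gamma_i=\Prob(G_{ij}>0\ \forall j\ne i).
\]
The first two events say that $i$ is a strong and a weak winner, respectively. Write $P(m,n)$ and $P^w(m,n)$ for the probabilities that such winners exist. Since $S_{ji}=-S_{ij}$ and $G_{ji}=-G_{ij}$,
\begin{equation}\label{disjoint}
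\sum_iP_i=P(m,n)\le P^w(m,n)\le\sum_iP_i^w,\qquad
\Gamma(m,n):=\sum_i\Gamma_i\le1 .
\end{equation}
The sum $\Gamma(m,n)$ is the normal approximation. Its standardized thresholds are $-\sqrt n\lambda_{ij}/(1-\lambda_{ij}^2)^{1/2}$. Replacing them by their limits $-\infty$, $0$ or $+\infty$ gives the limit formula of \cite{KR}, which we denote by $P(m,\infty)$.

\begin{theorem}\label{main}
There are absolute constants $C,c,n_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $m,n\ge2$ and every culture,
\[
|P(m,n)-\Gamma(m,n)|\le C\,\frac{m\log m+\log^{16}n}{\sqrt n}.
\]
\item[(b)] For all $m,n\ge n_0$ there is a culture with
\[
\Gamma(m,n)-P(m,n)\ge c\min\Big\{1,\frac{m\log m}{\sqrt n}\Big\}.
\]
\end{enumerate}
Both statements also hold with $P^w$ in place of $P$.
\end{theorem}

\begin{corollary}
Let $\Delta(m,n)$ be the supremum of $|P(m,n)-\Gamma(m,n)|$ over all cultures.
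\begin{enumerate}
\item[(i)] If $m,n\ge n_0$ and $n\le\exp(m^{1/16})$, then $\Delta(m,n)$ is within constant factors of $\min\{1,m\log m/\sqrt n\}$.
\item[(ii)] As $m,n\to\infty$, we have $\Delta(m,n)\to0$ if and only if $n/(m\log m)^2\to\infty$.
\item[(iii)] Let $\lambda_*$ be the least nonzero $|\lambda_{ij}|$, with $\lambda_*=\infty$ if there is none. For $m,n\ge2$,
\[
|P(m,n)-P(m,\infty)|\le C\,\frac{m\log m+\log^{16}n}{\sqrt n}+m^2e^{-n\lambda_*^2/2}.
\]
\end{enumerate}
\end{corollary}

Parts (i) and (ii) are immediate from the theorem. For (iii), note that when $\lambda_{ij}\ne0$, the variable $G_{ij}$ has the sign of $\lambda_{ij}$ except with probability at most $e^{-n\lambda_{ij}^2/2}$. By Hoeffding's inequality the same is true of $S_{ij}$.

We now pass to a general setting. Let $\xi,\xi_1,\dots,\xi_n$ be independent, identically distributed, centered vectors in $\R^d$. Put $W=n^{-1/2}\sum_v\xi_v$, and let $G$ be centered normal with the covariance of $\xi$. We use the following case of the theorem of Chernozhukov, Chetverikov, Kato and Koike \cite[Theorem 1]{CCKK}. If the coordinates of $\xi$ have variance one and $\|\xi\|_\infty\le B$, then for every rectangle $R$, whatever the correlations,
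\begin{equation}\label{cckk}
|\Prob(W\in R)-\Prob(G\in R)|\le \frac{CB\log(2d)}{\sqrt n}\;\E\max_k|G_k| .
\end{equation}
The last factor is at most $C\sqrt{\log(2d)}$ and can be of this order. Our main estimate removes it for orthants of small probability.

\begin{proposition}\label{small}
Let $n\ge2$ and $d\le n$. Suppose that the coordinates of $\xi$ have variance one and $\|\xi\|_\infty\le2$. For every $x\in\R^d$, with $p=\Prob(G\le x)$,
\[
|\Prob(W\le x)-p|\le C\,\frac{\log(2d)+p\log^{16}n}{\sqrt n}.
\]
\end{proposition}

By continuity of $p$ in $x$, the same bound holds for $\Prob(W<x)$.

\begin{proof}[Proof of Theorem \ref{main}(a)]
We may assume $m\le\sqrt n$, since otherwise the bound is trivial. Fix $i$. If some $\lambda_{ij}<-1/2$, then $P_i,P_i^w,\Gamma_i\le e^{-n/8}$. Otherwise we discard the contests with $\lambda_{ij}>1/2$, which changes each of these probabilities by at most $me^{-n/8}$. For the remaining contests, if any, the variables $(\lambda_{ij}-X(i,j,v))/(1-\lambda_{ij}^2)^{1/2}$ are centered, have variance one and are bounded by $2$. So in all cases \eqref{cckk} and Proposition \ref{small} give
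\begin{equation}\label{each}
|P_i-\Gamma_i|+|P_i^w-\Gamma_i|\le\frac C{\sqrt n}\min\big\{\log^{3/2}m,\ \log m+\Gamma_i\log^{16}n\big\}.
\end{equation}
Sum the second bound over $i$ and use \eqref{disjoint}.
\end{proof}

\section{Condorcet Winner: Orthant Probabilities with Shifted Thresholds}

In this section we show that $W$ can be replaced by $G$ at the price of a small shift in the thresholds. We first record some standard facts.

Let $\gamma$ be the standard normal measure on $\R^N$. Suppose a probability law has density at most $1/p$ with respect to $\gamma$, mean $\mu$ and covariance $V$. Its relative entropy is at most $\log(1/p)$, and normal laws maximize entropy for a given covariance. Hence
\begin{equation}\label{entropy}
|\mu|^2+\tr V-N-\log\det V\le2\log(1/p),
\end{equation}
and in particular $|\mu|^2\le2\log(1/p)$. The same applies to orthogonal projections of the law.

Now take $\gamma$ conditioned on a polytope $F=\{g:\ip g{v_k}\le y_k\ \forall k\}$ of positive measure, possibly unbounded, with unit normals $v_k$. Then $I-V$ is positive semidefinite \cite{BL}. The slack $y_k-\ip g{v_k}$ is nonnegative and log-concave \cite{Pre}; call its mean $s_k$. Its variance is therefore at most $s_k^2$, and it exceeds $ts_k$ with probability at most $e^{1-t}$ (see \cite{BP}). Let $a_k\ge0$ be the normal surface measure of the $k$th facet divided by $\gamma(F)$, each facet being counted once. The divergence theorem, applied to constant fields and to the field $g-\mu$, gives
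\begin{equation}\label{div}
-\mu=\sum_ka_kv_k,\qquad H:=\tr(I-V)=\sum_ka_ks_k .
\end{equation}

The quantity $\gamma(F)H$ is closely related to the total convex influence of $F$. For polytopes containing the origin, De, Nadimpalli and Servedio \cite{DNS} bounded that influence by a constant times the logarithm of the number of facets, following Nazarov \cite{Naz}. We need a bound on $H$ itself when $\gamma(F)$ is small. The splitting of $g$ in the proof is in the spirit of Eldan's localization \cite{Eld}.

\begin{lemma}\label{deficit}
Let $L\ge1$, and let $F\subset\R^N$ be defined by $q$ inequalities. If $q+1\le e^L$, $N\le e^L$ and $\gamma(F)\ge e^{-L}$, then $H\le CL^3$.
\end{lemma}

\begin{proof}
Let $\|b\|_*$ be the greatest length of the projection of $b$ onto a span of at most $22L$ of the normals. We first show that every polytope with these normals and with measure at least $e^{-4L}$ satisfies
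\begin{equation}\label{sparse}
-\ip b\mu\le\|b\|_*\,(|\mu|+2H)\qquad\text{for all }b.
\end{equation}
Put $u_k=v_k/s_k$, so that $u_k^TVu_k\le1$. Choose vectors $u_k$ one at a time, each at distance more than $2$ from the span of those already chosen, until this is impossible. Let $U$ be the matrix of the $r$ chosen columns. By Hadamard's inequality, the covariance of the projection onto their span has determinant
\[
\det(U^TVU)/\det(U^TU)\le4^{-r}.
\]
So \eqref{entropy} gives $r(\log4-1)\le8L$, and $r\le21L$. Let $\Pi$ be this projection. Each $(I-\Pi)u_k$ has length at most $2$ and lies in a span of at most $22L$ normals. By \eqref{div},
\[
-\mu=-\Pi\mu+\sum_ka_ks_k(I-\Pi)u_k ,
\]
which proves \eqref{sparse}.

Now let $g$ have law $\gamma$ conditioned on $F$, and put $J=N-\E|g|^2$. Since $H\le J+2L$, it is enough to bound $J$, and we may assume $J>0$. Take an independent standard normal $g'$ and a number $\eta\in(0,1/2]$, and set
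\[
\bar\eta=\sqrt{1-\eta^2},\qquad b=\bar\eta g-\eta g',\qquad z=\eta g+\bar\eta g'.
\]
Then $(b,z)$ is standard normal conditioned on $\bar\eta b+\eta z\in F$. Given $b$, the vector $z$ is standard normal conditioned on a polytope with normals $v_k$. Let $p(b),\mu(b),H(b)$ be the measure and the quantities in \eqref{div} for this polytope. We have $\E[1/p(b)]=1/\gamma(F)\le e^L$, so $\E|\mu(b)|^2\le2L$ by \eqref{entropy} and Jensen's inequality. Direct computation gives
\[
-\E\ip b{\mu(b)}=-\E\ip bz=\eta\bar\eta J,\qquad
\E H(b)=N-\E|z|^2+\E|\mu(b)|^2\le\eta^2J+2L .
\]

By Markov's inequality, $\Prob(p(b)<e^{-4L})\le e^{-3L}$. There are at most $e^{22L^2}$ spans in the definition of $\|b\|_*$, and $b$ has density at most $e^L$ with respect to $\gamma$. Normal concentration and a union bound give $\Prob(\|b\|_*>C_1L)\le e^{-3L}$ for an absolute constant $C_1\ge1$. Since $\E|b|^2|z|^2\le e^LN^2$, the Cauchy--Schwarz inequality shows that these two exceptional events contribute at most $2$ to $-\E\ip bz$. Outside them we use \eqref{sparse}, and obtain
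\[
\eta\bar\eta J\le C_1L\big(\sqrt{2L}+2\eta^2J+4L\big)+2 .
\]
The choice $\eta=1/(8C_1L)$ gives $J\le CL^3$.
\end{proof}

For the rest of this section and the next, $n$ exceeds a large absolute constant and
\[
L=20\log n,\qquad \eps=e^{-L},\qquad h=L^5/\sqrt n .
\]

\begin{lemma}\label{facet}
Let $d\le3n$, $t>0$ and $\sigma\ge1$, and let $\Sigma$ be a $d\times d$ covariance matrix. Let $Z_t$ be centered normal with covariance $t\Sigma+\sigma^2I$, and put $u_t(x)=\Prob(Z_t\le x)$. Each $f=\partial_ju_t$ is log-concave in $x$ and takes values in $(0,1]$. Moreover, with $\kappa=CL^{3/2}/\sigma$ and $K=CL^3$,
\begin{enumerate}
\item[(a)] $\|\nabla f\|_1\le\kappa(f+\eps)$;
\item[(b)] $(\nabla\log f)^T\Sigma\,\nabla\log f\le2L/t$ wherever $f\ge\eps$;
\item[(c)] $\partial_tf\ge-(K/t)(f+d\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z_t=\sqrt t\,\Sigma^{1/2}g+\sigma g'$, with $g,g'$ independent and standard normal. Then
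\[
f(x)=\E\, w(x-\sqrt t\,\Sigma^{1/2}g),\qquad w(y)=\sigma^{-1}\phi(y_j/\sigma)\prod_{k\ne j}\Phi(y_k/\sigma)\in(0,1].
\]
Log-concavity follows from Pr\'ekopa's theorem \cite{Pre}.

The usual bounds on Mills' ratio, applied separately for $s\le0$, $0<s\le\sqrt{2L}$ and $s>\sqrt{2L}$, give $\phi(s)/\Phi(s)\le C\sqrt L\log(1/\Phi(s))+1/d$. Hence
\[
\sigma\|\nabla w\|_1\le C\sqrt L\,w(1+\log(1/w))\le C\sqrt L\,(Lw+\eps),
\]
where the last step bounds a concave function by its tangent at $\eps$. Taking expectations proves (a).

Consider the law of $g$ reweighted by $w/f$. By integration by parts its mean is $-\sqrt t\,\Sigma^{1/2}\nabla\log f$. Its density with respect to $\gamma$ is at most $1/f$, so \eqref{entropy} proves (b).

Finally, $2t\,\partial_tf=\E[(|g|^2-d)w]\ge-df$, which proves (c) when $f<\eps$. Suppose $f\ge\eps$. The reweighted law is the law of $g$ when $(g,g')$ is conditioned on $Z_{t,j}=x_j$ and on $Z_{t,k}\le x_k$ for $k\ne j$. Inside the hyperplane $Z_{t,j}=x_j$, these inequalities define a polytope of standard normal measure at least $f$. By Lemma \ref{deficit}, the conditional covariance $V$ of $(g,g')$ has $\tr(I-V)\le1+CL^3$. As $I-V$ is positive semidefinite, its block belonging to $g$ obeys the same bound. Thus $\E[(d-|g|^2)w]\le CL^3f$, and (c) follows.
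\end{proof}

The next lemma is proved by Lindeberg's replacement method. Bounds of this form with a shift polynomial in $d$ are due to Zaitsev \cite{Zai}, and facet measures are used for singular covariances in \cite{FKLZ,LM}. We need the lemma only as a tool and do not optimize the power of $L$.

\begin{lemma}\label{shift}
Let $d\le3n$ and $\|\xi\|_\infty\le4$, with no condition on the covariance. For every $x$,
\[
\Prob(G\le x-h\one)-n^{-3}\le\Prob(W\le x)\le\Prob(G\le x+h\one)+n^{-3}.
\]
\end{lemma}

\begin{proof}
We obtain the shift $CL^{9/2}/\sqrt n$, so by scaling we may assume $\|\xi\|_\infty\le1$. Use Lemma \ref{facet} with $\Sigma$ the covariance of $\xi$ and with $K\ge L$. Put $B=2\sqrt L$, and choose $\sigma=CL^2$ so that $\kappa B\le1/20$. Let $\rho_t=\sum_j\partial_ju_t+d^2\eps$. By (a) and (c),
\begin{equation}\label{rho}
\|\nabla\rho_t\|_1\le\kappa\rho_t,\qquad \rho_{t+1}\ge(1-K/t)\rho_t .
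\end{equation}

\emph{The Taylor remainder.} Fix $t$, $x$, and $z$ with $\|z\|_\infty\le B$. For $f_j=\partial_ju_t$ and $0\le s\le1$ put
\[
R_j(s)=f_j(x+sz)-f_j(x)-s\ip{\nabla f_j(x)}z .
\]
The remainder in the second-order expansion of $u_t(x+z)$ about $x$ is $R(z)=\sum_jz_j\int_0^1R_j(s)\,ds$.

Suppose $f_j(x)\ge\eps$, and let $a=\ip{\nabla\log f_j(x)}z$. Then $|a|\le1$ by (a). By log-concavity, $f_j(x+sz)=f_j(x)e^{sa-b(s)}$ with $b$ nonnegative and nondecreasing. Therefore
\[
R_j(s)/f_j(x)=(e^{sa}-1-sa)-e^{sa}(1-e^{-b(s)}).
\]
The first term lies in $[0,a^2]$. The subtracted term is nonnegative and at most $3e^a(1-e^{-b(1)})\le3(a^2-R_j(1)/f_j(x))$. It follows that
\[
|R_j(s)|\le4a^2f_j(x)-3R_j(1).
\]
If instead $f_j(x)<\eps$, then (a) gives $|R_j(s)|\le2\eps$ for all $s$, so $|R_j(s)|\le8\eps-3R_j(1)$. Summing over $j$,
\begin{equation}\label{taylor}
\frac{|R(z)|}B\le4\sum_{j:f_j\ge\eps}f_j\ip{\nabla\log f_j}z^2-3\big[\rho_t(x+z)-\rho_t(x)-\ip{\nabla\rho_t(x)}z\big]+8d\eps .
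\end{equation}
When $\|z\|_\infty>B$ we still have $|R_j(s)|\le1+\|z\|_\infty$, so \eqref{taylor} holds after adding $8d\|z\|_\infty^2$ to its right side.

\emph{Replacing one summand.} Take expectations in \eqref{taylor}, first with $z=\xi$ and then with $z$ centered normal of covariance $\Sigma$. In the second case the added term contributes at most $Cd^2\eps$. The two Taylor polynomials have equal expectations, so (b) gives
\[
|\E u_t(x+\xi)-u_{t+1}(x)|\le\frac{16BL}t\rho_t(x)+3B\big[2\rho_t(x)-\E\rho_t(x+\xi)-\rho_{t+1}(x)\big]+CBd^2\eps .
\]
Fix $\theta\in\{1,-1\}$ and put $\Psi_t=\theta u_t+3B\rho_t$. For $t\ge t_0:=\lceil15K\rceil$, the last display and \eqref{rho} yield
\begin{equation}\label{step}
\E\Psi_t(x+\xi)\le\Psi_{t+1}(x)+\frac{44BK}t\rho_{t+1}(x)+CBd^2\eps .
\end{equation}
The derivative of $\Psi_t$ in the direction $\theta\one$ is at least $\frac34\rho_t-d^2\eps$. Also $\rho_t(x+s\theta\one)\ge\frac23\rho_t(x)$ for $0\le s\le6B$. For such $s$, therefore,
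\begin{equation}\label{absorb}
\Psi_t(x+s\theta\one)\ge\Psi_t(x)+\tfrac12s\rho_t(x)-sd^2\eps ,
\end{equation}
and the same holds with $\theta u_t$ in place of $\Psi_t$. With $c_t=88BK/t\le6B$, inequality \eqref{step} becomes
\[
\E\Psi_t(x+\xi)\le\Psi_{t+1}(x+c_t\theta\one)+CBd^2\eps .
\]

\emph{Iteration.} Apply this for $t=t_0,\dots,t_0+n-1$. At the two ends use
\[
\theta u_t(x)\le\Psi_t(x)\le\theta u_t(x+6B\theta\one)+6Bd^2\eps ,
\]
which follows from \eqref{absorb} for $\theta u_t$. The total shift is $s=6B+\sum_tc_t\le CL^{9/2}$. Applying the result to $-\xi$, we get, with $Z_{t_0}$ independent of $W$ and $G$,
\[
\theta\,\Prob(\sqrt n\,W+Z_{t_0}\le x)\le\theta\,\Prob(\sqrt n\,G+Z_{t_0}\le x+s\theta\one)+CnBd^2\eps .
\]
Finally, $\|Z_{t_0}\|_\infty\le\sqrt{2L(t_0+\sigma^2)}\le CL^{5/2}$ except with probability $2d\eps$. Removing $Z_{t_0}$ from both sides adds $CL^{5/2}$ to the shift. The additive errors total less than $n^{-3}$.
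\end{proof}

\section{Condorcet Winner: Orthants of Small Probability}

We now prove Proposition \ref{small}. If every constraint has a substantial mean slack, a small shift changes the probability only slightly in relative terms. Otherwise the event lies essentially in a thin slab. We then tilt the constraints until all are nearly parallel to the slab, which makes the last factor in \eqref{cckk} bounded.

We use Nazarov's inequality \cite{Naz,CCK}: if $Y$ is normal in $\R^d$, with arbitrary means and all standard deviations at least $\alpha$, then
\[
\Prob(|\max_kY_k|\le b)\le Cb\sqrt{\log(2d)}/\alpha .
\]

\begin{proof}[Proof of Proposition \ref{small}]
Bounded $n$ is covered by the constant $C$. For a polytope $F$ given by a list of inequalities, let $F^s$ be obtained by adding $s$ to every right side. Put $A=\{y:y\le x\}$. By Lemma \ref{shift},
\begin{equation}\label{layer}
|\Prob(W\in A)-p|\le\Prob(G\in A^h)-\Prob(G\in A^{-h})+n^{-3}.
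\end{equation}
So we may assume $\Prob(G\in A^h)\ge1/n$. Write $G_k=\ip g{v_k}$, with $g$ standard normal in $\R^d$ and $|v_k|=1$. Let $\mu$ and $s_k$ be the conditional mean and the mean slacks for the polytope $Q=\{g:G\in A^h\}$. Put $\tau=L^{-8}$.

\medskip\noindent\textbf{Case 1: every $s_k\ge\tau$.}
Let $Q_r=\mu+r(Q-\mu)$, with conditional mean $\mu_r$ and covariance $V_r$. Differentiating $\gamma(Q_r)$ after the change of variables from $Q_r$ to $Q$ gives
\[
r\frac d{dr}\log\gamma(Q_r)=\tr(I-V_r)-|\mu_r|^2+\ip{\mu_r}\mu\le\tr(I-V_r)+|\mu|^2/4 .
\]
By Lemma \ref{deficit} and \eqref{entropy}, this is at most $CL^3$ as long as $\gamma(Q_r)\ge e^{-L}$. Decrease $r$ from $1$ to $1-2h/\tau$. Since $L^3h/\tau=L^{16}/\sqrt n$ is small, continuity shows that $\gamma(Q_r)$ stays above $1/(2n)$ throughout. At the end, the $k$th threshold has dropped by $2hs_k/\tau\ge2h$. Hence
\[
p\ge\Prob(G\in A^{-h})\ge(1-CL^{16}/\sqrt n)\,\Prob(G\in A^h),
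\]
and \eqref{layer} is at most $CpL^{16}/\sqrt n+n^{-3}$.

\medskip\noindent\textbf{Case 2: some $s_k<\tau$, say $s_1<\tau$.}
Put
\[
w=L\tau=L^{-7},\qquad\alpha=L^{-1/2},\qquad b=w/\alpha,\qquad\beta=b/L .
\]
The tail bound for the first slack gives $\Prob(G\in A^h,\ G_1\le x_1-w+h)\le e^{1-L}$. By Lemma \ref{shift}, replacing $A$ with $A_0=A\cap\{y_1\ge x_1-w\}$ changes the probabilities for both $W$ and $G$ by $O(n^{-3})$.

\emph{Tilting.} Call $k$ \emph{far} if the conditional standard deviation of $G_k$ given $G_1$ exceeds $\alpha$. Form $A_1$ from $A_0$ by replacing, for every far $k$, the inequality $y_k\le x_k$ with
\[
(y_1-x_1)+\alpha(y_k-x_k)\le0 .
\]
Then $A_1$ is a rectangle in $d$ linear forms. Evaluated at $G$, each form has standard deviation in $[1/2,3/2]$, and is a bounded multiple of $G_1$ plus a centered normal variable of standard deviation at most $\alpha$. After standardizing, the last factor in \eqref{cckk} is thus at most $C(1+\alpha\sqrt{\log(2d)})\le C$. Therefore
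\begin{equation}\label{tilted}
|\Prob(W\in A_1)-\Prob(G\in A_1)|\le C\log(2d)/\sqrt n .
\end{equation}
If no index is far, then $A_0=A_1$ and we are done.

\emph{Isolating the difference.} Let $M(y)=\max_{k\text{ far}}(y_k-x_k)$. The sets $A_0$ and $A_1$ agree on $\{M\le0\}$. Put $z_k=y_k-x_k+b$ for far $k$, and
\[
\pi_k(y)=\frac{e^{z_k/\beta}}{1+\sum_{l\text{ far}}e^{z_l/\beta}},\qquad\omega=\sum_{k\text{ far}}\pi_k .
\]
Then $1-\omega\le\eps$ on $\{M>0\}$, and $\omega\le d\eps$ on $\{M<-2b\}$. In particular, $1_{A_0}-1_{A_1}$ differs from $\omega1_{A_0}-\omega1_{A_1}$ by at most $\eps$. In view of \eqref{tilted}, it remains to show that
\begin{equation}\label{goal}
D:=|\E(\omega1_F)(W)-\E(\omega1_F)(G)|\le C/\sqrt n\qquad\text{for }F=A_0,A_1 .
\end{equation}

Put $z_0=0$, and let $\zeta_l$ be independent standard Gumbel variables indexed by $0$ and the far indices. The logit formula says that
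\[
\pi_k(y)=\Prob(z_l+\beta\zeta_l\le z_k+\beta\zeta_k\ \ \forall l\ne k).
\]
Adding $\pm h$ to all the right sides changes this probability by a factor between $e^{-h/\beta}$ and $e^{h/\beta}$. Given the $\zeta_l$, these inequalities and those of $F$ involve at most $2d+1$ linear forms, each bounded by $4$ on $\xi$. Apply Lemma \ref{shift} to these forms, average over the $\zeta_l$, and sum over $k$. This gives
\[
e^{-h/\beta}\E(\omega1_{F^{-h}})(G)-n^{-2}\le\E(\omega1_F)(W)\le e^{h/\beta}\E(\omega1_{F^h})(G)+n^{-2}.
\]
For $j=2,3$ let $R_j=\{y:|y_1-x_1|\le jw,\ |M(y)|\le jb\}$. Since $2h\le w$, on $F^h$ we have $|y_1-x_1|\le2w$ and $M\le2b$. Since also $h\le\beta$,
\begin{equation}\label{two}
D\le C\frac h\beta\,\Prob(G\in R_2)+\Prob\big(G\in R_2\cap(F^h\setminus F^{-h})\big)+\frac Cn .
\end{equation}
Conditioning on $G_1$ and applying Nazarov's inequality to the far coordinates gives
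\[
\Prob(G\in R_3)\le Cwb\sqrt L/\alpha=CwbL .
\]
So the first term of \eqref{two} is at most $ChwL^2=C/\sqrt n$.

\emph{The boundary layer.} For the second term we localize Nazarov's argument \cite{Naz}. Regard all sets as subsets of the space of $g$. The linear forms defining $F$ have gradients of length at least $1/2$. By the coarea formula, the term is at most $2\int_{-h}^h\mathcal S(s)\,ds$, where $\mathcal S(s)$ is the normal surface measure of $R_2\cap\partial F^s$. We may ignore the at most one $s$ for which $F^s$ is nonempty and has no interior.

Consider a facet of $F^s$ lying in $\{\ip gv=y\}$, with outward unit normal $v$. If $y>\sqrt{2L}$, its surface measure is at most $\eps$. Otherwise, push its part in $R_2$ outward along $v$ through distances $t\in[0,w]$. The density is multiplied by $e^{-ty-t^2/2}\ge c$, and the prism so formed lies in $R_3$. Prisms over the relative interiors of different facets are disjoint, because the nearest point of a convex set is unique. Hence
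\[
\mathcal S(s)\le C\,\Prob(G\in R_3)/w+(d+1)\eps\le CbL .
\]
The second term of \eqref{two} is therefore at most $ChbL=ChwL^{3/2}\le C/\sqrt n$. This proves \eqref{goal}.
\end{proof}

\section{Condorcet Winner: Two Special Cultures}

The largest of many skewed counts can exceed its normal counterpart by a logarithmic amount. Skewness is also the source of known lower bounds for a single rectangle; see \cite{CCKK}. We construct rankings in which this effect acts on many candidates at once.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $r$ be the largest integer with $2r\le m$ and $r\log r\le\sqrt n$, and put $\ell=\log r$. Then $r\ell\ge c\min\{m\log m,\sqrt n\}$, and $r$ is large when $n_0$ is. Asymptotic notation below refers to $r\to\infty$, uniformly in $n\ge(r\ell)^2$. We use $2r$ candidates $a_1,\dots,a_r,b_1,\dots,b_r$. Any others are placed last by every voter and affect none of the probabilities.

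For $0\le j\le r$, a voter of type $j$ has the ranking
\[
a_j,\dots,a_1,\ b_1,\dots,b_r,\ a_{j+1},\dots,a_r .
\]
For $1\le k\le r$, a voter of type $k^*$ has the ranking of type $r$ with $b_k$ moved to the top. The culture is as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Type&Number of voters&Probability\\\hline
$j=1,\dots,r-1$&$N_j$&$2.6\,\ell/n$\\
$k^*$, for $k=1,\dots,r$&$U_k$&$\ell/n$\\
$0$ and $r$&$N_0$ and $N_r$&half of the remainder each\\\hline
\end{tabular}
\end{center}
Call the types in the first two rows rare. Their total probability is at most $3.6/\sqrt n$. Put
\[
T_j=\sum_{i\ge j}N_i+\sum_kU_k-\sum_{i<j}N_i,\qquad U=\max_kU_k .
\]
The margin of $a_j$ is $T_j$ against $a_i$ for $i<j$, and $T_j-2U_k$ against $b_k$. Against $a_l$ for $l>j$ it is
\[
-T_l=2(N_j+\dots+N_{l-1})-T_j .
\]
The normal margins are given by the same formulas, with the multinomial counts replaced by normal variables having the same means and covariances. Fix $1\le j<r$.

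\emph{The actual election.} If $a_j$ is a weak winner, then $0\le2U\le T_j\le2N_j$. Since $\ell^2/n\to0$, Stirling's formula gives
\[
\Prob(U_k=\lceil2.7\ell\rceil)=\exp\big(-(2.7\log2.7-1.7)\ell+O(\log\ell)\big)\ge r^{-0.99}.
\]
By Mallows' inequality \cite{Mal}, the joint distribution function of multinomial counts is at most the product of their marginal distribution functions. Hence $\Prob(U<2.7\ell)\le(1-r^{-0.99})^r=o(1)$. By Chebyshev's inequality $\Prob(N_j\ge2.7\ell)=o(1)$, so $\Prob(U\le N_j)=o(1)$.

Given the rare counts, $T_j$ is a constant plus $N_r-N_0$, which is a sum of independent fair signs. There are at least $n/2$ signs except with probability $e^{-cn}$. Thus, by the Cauchy--Schwarz inequality,
\[
P^w_{a_j}\le\frac C{\sqrt n}\,\E\big[(N_j+1)1_{\{U\le N_j\}}\big]+e^{-cn}=o(\ell/\sqrt n).
\]

\emph{The normal approximation.} Here $\Prob(U>2.5\ell)\le re^{-9\ell/8}=o(1)$. A sum of $q$ of the variables $N_1,\dots,N_{r-1}$ has mean $2.6q\ell$ and variance at most $2.6q\ell$, so it is below $2.55\ell$ with probability at most $e^{-cq\ell}$. The absolute values of the rare counts have total expectation at most $Cr\ell\le C\sqrt n$. So with probability at least $1/2$, their total is at most $C\sqrt n$ and
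\[
U\le2.5\ell,\qquad N_j+\dots+N_{l-1}\ge2.55\ell\quad(j<l\le r).
\]
On this event, $a_j$ wins whenever $5\ell<T_j<5.1\ell$. Types $0$ and $r$ have equal probabilities, so $N_r-N_0$ is centered and uncorrelated with the rare counts, and hence independent of them. Its variance lies in $[n/2,n]$. It follows that $\Gamma_{a_j}\ge c\ell/\sqrt n$.

\emph{The remaining candidates.} By \eqref{each}, the errors for $a_r$ and $b_1$ are at most $C\ell^{3/2}/\sqrt n$. For $k\ge2$, only type $k^*$ prefers $b_k$ to $b_1$, so $P^w_{b_k}\le e^{-n/8}$. Altogether,
\[
\Gamma(m,n)-\sum_iP_i^w\ge\frac{(r-1)(c-o(1))\ell-C\ell^{3/2}}{\sqrt n}-re^{-n/8}.
\]
For large $r$ this is at least a constant times $r\ell/\sqrt n$. By \eqref{disjoint}, the result follows for both strong and weak winners.
\end{proof}

This culture depends on $n$. We next fix the culture and let $n$ grow, as in \cite{KR}. A culture is \emph{dual} if each ranking is as likely as its reverse. Then every $\lambda_{ij}$ vanishes and $\Gamma(m,n)=P(m,\infty)$.

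\begin{proposition}
For every $m\ge2$ there is a dual culture with $P(m,\infty)=1$ and $P(m,n)\le1-cm/\sqrt n$ for all even $n$ that are sufficiently large in terms of $m$.
\end{proposition}

\begin{proof}
Each voter draws a fair sign $e$ and an independent type in $\{0,\dots,m-1\}$. Type $j\ge1$ has probability $q_j=4^{j-m}$. For $1\le j<m$, put $X_j=-e$ if the type is $j$, and $X_j=e$ otherwise. The voter ranks $j$ above all of $j+1,\dots,m$ if $X_j=1$, and below all of them if $X_j=-1$. Changing $e$ reverses the ranking, so the culture is dual.

Let $V_i$ be the sum of the signs of the voters of type $i$. The margin of $j$ against every later candidate is $T_j=\sum_iV_i-2V_j$. In the normal model no $T_j$ vanishes, and the winner is the first $j$ with $T_j>0$, or $m$ if there is none. Thus $P(m,\infty)=1$. In the actual election, each of the $m-1$ disjoint events
\[
E_j=\{T_j=0,\ T_i<0\text{ for }1\le i<j\}=\{T_j=0,\ V_j<V_i\text{ for }1\le i<j\}
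\]
excludes a strong winner.

The variables $V_i/\sqrt n$, $i\ge1$, converge to independent centered normal variables of variances $q_i$. By Chebyshev's inequality, the event that $V_j<-\sqrt{nq_j}$ and $V_i>-\sqrt{nq_j}$ for $1\le i<j$ has limiting probability at least $\frac23\Phi(-1)>0.1$. Also $\E\sum_{i\ge1}|V_i|\le\sqrt n$. So for large $n$, with probability at least $0.04$, this event occurs, $\sum_{i\ge1}|V_i|\le20\sqrt n$, and at least $n/2$ voters have type $0$. Given the types and $V_1,\dots,V_{m-1}$, the equation $T_j=0$ then prescribes a value of $V_0$ of size at most $20\sqrt n$. This value has the right parity because $n$ is even. Hence $\Prob(E_j)\ge c/\sqrt n$, and we sum over $j$.
\end{proof}

\section{Conclusion}

The normal formula for the probability of a Condorcet winner remains valid for arbitrary cultures with a growing number of candidates, and it does so uniformly exactly when $n\gg m^2\log^2m$. For large $m,n$ with $n\le\exp(m^{1/16})$, its worst-case error has order $\min\{1,m\log m/\sqrt n\}$.

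Two questions remain. For still larger $n$, Theorem \ref{main}(b) and \eqref{each} leave a gap of at most a factor of order $\sqrt{\log m}$; removing the term $\log^{16}n$ from Theorem \ref{main}(a) would close it. We have also not determined whether fewer voters suffice when every $\lambda_{ij}$ is zero.

\end{document}
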